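# Heterogeneity Can Speed Up Partial Reduce: The Consensus Time of First-Come-First-Served Averaging in Large Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial reduce averages the models of the first $P$ out of $N$ workers to become ready. Its original analysis assumes a spectral gap for the resulting groups and concludes that heterogeneity shrinks this gap. We analyze the groups that the queue actually forms. Workers belong to finitely many types with independent, bounded update times that have Riemann integrable densities. The laws are fixed, $N\to\infty$ and $P=o(N)$.

After a warm-up, the time to halve the disagreement is governed by one explicit number $\Gamma$, computed from the characteristic function of the pooled update time. Our upper and lower bounds match up to absolute constants and an additive term of the order of the longest update time. With relative jitter $\delta$, identical workers need $\Theta(\delta^{-2})$ rounds. With $M$ types whose speeds are within a factor two and have badly approximable ratios, $\Theta(\delta^{-2/M})$ rounds suffice and are necessary. Heterogeneity can therefore accelerate consensus by an unbounded factor.

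For smooth non-convex training on shared data, we also prove a network error of $O(\gamma^2L^2\sigma^2/P)$, with an absolute constant, for learning rates $\gamma\le c/(L\Gamma)$. No mixing assumption is made.

**CCS CONCEPTS:** • Computing methodologies → Distributed algorithms; • Mathematics of computing → Renewal theory.

**KEYWORDS:** Distributed machine learning, Heterogeneity, Partial reduce, Consensus

## 1 INTRODUCTION

Data-parallel training with All-Reduce advances at the pace of its slowest worker. Miao et al. [13] remove this barrier with *partial reduce* (P-Reduce). A worker that finishes an update joins a queue, and whenever the queue holds $P$ workers, they average their models and resume.

The workers' clocks thus decide who communicates with whom. Two workers that leave together tend to return together, so successive groups are dependent. The convergence theorem of [13] sets this dependence aside and assumes a spectral gap for the mean averaging matrix. That gap can mislead in three common situations.

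**Case 1: (Identical workers)** After a common start, symmetry makes the mean matrix the same as for uniformly random groups. Yet workers with regular clocks mostly meet their neighbors in the arrival order.

**Case 2: (Several hardware generations)** Unequal speeds shrink the gap in the example of [13]. But they also make workers overtake one another, which keeps changing their partners.

**Case 3: (Stragglers)** A contraction bound for all disagreement vectors must wait for the slowest workers, although these contribute few gradients.

We therefore ask: *which property of the workers' update times controls consensus and convergence under partial reduce?*

We answer this for large clusters with $P=o(N)$ and fixed, bounded update-time laws with densities (Assumption 2). Our contributions are the following.

- We define the **renewal gain** $\Gamma$ and prove matching bounds on the consensus time in terms of it, up to an additive term of the order of the longest update time (Theorem 1).
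- We prove a **convergence rate for the actual queue**. After a warm-up, heterogeneity affects it only through throughput and the largest admissible learning rate (Theorem 2).
- Under uniform jitter, we show that **identical workers are the worst case**, up to a constant, among equally sized types with speeds within a factor two. For fixed jitter and any speeds, the training bound depends on the mean update times rather than the largest (Section 5).

The warm-up time and the required cluster size depend on the laws, and we do not make them explicit.

## 2 PRELIMINARIES

### 2.1 Distributed SGD

The workers minimize a common function $F:\mathbb R^d\to\mathbb R$ from a common point $x^0$. Put $\Delta=F(x^0)-\inf F<\infty$. Worker $i$ holds a model $x_i$ and computes stochastic gradients $\nabla F(x_i)+\xi_i$. The mean model and the disagreement are
$$u(t)=\frac1N\sum_i x_i(t),\qquad D(t)=\sum_i\|x_i(t)-u(t)\|^2 .$$

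### 2.2 Communication Mechanism

We study constant partial reduce [13, Algorithm 2], without the prototype's group filter. A worker *arrives* at the queue when its computation ends. When the queue reaches size $P$, its members form the next group $\mathcal S_k$ and are *released* at that time $t_k$. Each starts a new computation from the model
$$y_k=\frac1P\sum_{i\in\mathcal S_k}\big(x_i-\gamma(\nabla F(x_i)+\xi_i)\big).$$
We record gradient steps at release times, so $x_i(t)$ is the model of worker $i$'s latest group. A fixed communication delay can be included in the next update time.

### 2.3 Heterogeneous Training

**Existing studies.** Randomized gossip is well understood for Poisson clocks [3]. For independent uniform groups, the relaxation time is $(N-1)/(P-1)$ operations [4], which is $O(1)$ updates per worker. Even, Hendrikx and Massoulié [8] treat blocking communication through loss networks.

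Analyses of decentralized SGD assume either a spectral gap [12, 13] or contraction over a window [9, 11]. The closest is that of Even, Koloskova and Massoulié [9], where the assumed mixing rate enters both the network term and the deterministic term. Dutta et al. [7] use the same first-$P$ timing with a parameter server, where no consensus problem arises. Tyurin and Richtárik [16] give optimal time complexities with a server.

Our proof borrows several ideas. Space-time Poincaré inequalities are used for kinetic equations in [1], and deducing decay from a bound over frequencies follows the Gearhart–Prüss principle [14]. Renewal equations describe oscillating neuron populations in [10]. The speedup from unequal clocks resembles the enhancement of diffusion by a flow [6].

**Heterogeneity modeling.** As in [13], update times are independent across workers. A worker of type $j\in\{1,\dots,M\}$ has i.i.d. update times distributed as $X_j$, with density $p_j$ and mean $\mu_j$. The *timing state* consists of the queue and the elapsed times of the running computations. It is a Markov process. We write $\mathcal F_t$ for the history up to time $t$.

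## 3 PARTIAL REDUCE AS A RENEWAL SYSTEM

### 3.1 The Renewal Gain

*3.1.1 Pooled update time.* Let $\pi_j$ be the limiting fraction of workers of type $j$. Define
$$\mu=\Big(\sum_j\frac{\pi_j}{\mu_j}\Big)^{-1},\qquad p=\mu\sum_j\frac{\pi_j}{\mu_j}\,p_j,\qquad \Lambda=\frac N\mu .$$
A variable $X$ with density $p$ is the duration of a typical update. Its mean is the harmonic mean $\mu$, and $\Lambda$ is the limiting throughput without waiting. With $\varphi(\omega)=\mathbb Ee^{-\mathrm i\omega X}$, the **renewal gain** is
$$\Gamma=\sup_{\omega>0}\left|\frac1{1-\varphi(\omega)}-\frac1{\mathrm i\omega\mu}\right| .\tag{1}$$
It is large when most update times lie near multiples of a common period. Letting $\omega\to\infty$ shows that $\Gamma\ge1$.

*3.1.2 Consensus time.* Set $\gamma=0$. For a timing state $z$, define
$$H(z)=\inf\{t:\ \mathbb E_zD(t)\le D(0)/2\ \text{ for all initial values } x\in\mathbb R^N\}.$$

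### 3.2 Theoretical Analysis

*3.2.1 Assumptions.*

**Assumption 1.**

1. **Smoothness:** $\nabla F$ is $L$-Lipschitz.
2. **Gradient noise:** every gradient uses a fresh sample, and conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.
3. **Independence:** the samples are independent of the update times.

**Assumption 2.**

1. **Update times:** $p_1,\dots,p_M$ are fixed Riemann integrable densities supported in $[1,\tau]$.
2. **Large cluster:** $N\to\infty$, the type fractions tend to $\pi_j>0$, and $2\le P=o(N)$.

Below, $c$ and $C$ are positive absolute constants, and $\asymp$ hides only such constants. A subscript records further dependence. The constant $C_*$ may depend on the laws and on auxiliary parameters, but never on $N$, $P$ or the training problem.

*3.2.2 Consensus property.*

**Theorem 1 (Consensus time).** *Under Assumption 2 there is a time $t_0$, independent of $N$, with the following property. Uniformly over initial states and times $s\ge t_0$, the timing state $z_s$ satisfies*
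$$c\,(\mu\Gamma-200\tau)\ \le\ H(z_s)\ \le\ C\,(\mu\Gamma+\tau)$$
*with probability $1-o(1)$. If some type has $\Pr(X_j>\tau/2)>1/2$, then with probability $1-o(1)$,*
$$H(z_s)\asymp\tau+\mu\Gamma .$$

The term $\tau$ is the time needed to hear from a slow worker. The term $\mu\Gamma$ accounts for disagreement that oscillates along the arrival order.

*3.2.3 Convergence property.*

**Theorem 2 (Convergence of partial reduce).** *Under Assumptions 1–2 there are $t_1$ and $N_0$, depending only on the sequence of clusters, such that the following holds for $N\ge N_0$. Run the queue with learning rate zero during $[-t_1,0]$. Then train during $(0,T]$, for an integer $T\ge1$, with $0<\gamma\le c/(L\Gamma)$. The number $K$ of gradients used satisfies $\mathbb EK\asymp NT/\mu$, and*
$$\frac1{\mathbb EK}\,\mathbb E\sum_{0<t_k\le T}P\,\|\nabla F(u(t_k-))\|^2\le C\Big(\underbrace{\frac{\mu\Delta}{\gamma T}+\frac{\gamma L\sigma^2}N}_{\text{SGD error}}+\underbrace{\frac{\gamma^2L^2\sigma^2}P}_{\text{network error}}\Big).\tag{2}$$

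In this notation, the network error in [13] is $2\gamma^2L^2\sigma^2N\bar\rho$, where $\bar\rho$ grows as the assumed gap closes. In (2) it depends on neither $N$ nor the speeds. The scale $\gamma^2\sigma^2/P$ is that of the fresh noise in a single group average.

Tuning $\gamma$ makes (2) at most $\varepsilon$ after training time
$$T=O\Big(1+\mu L\Delta\Big[\frac\Gamma\varepsilon+\frac{\sigma}{\sqrt P\,\varepsilon^{3/2}}+\frac{\sigma^2}{N\varepsilon^2}\Big]\Big).\tag{3}$$
The last term is linear speedup at full throughput, as with a server [16]. We do not claim that the other terms are optimal among all algorithms.

## 4 PROOFS

Local randomness makes groups released at nearby times agree. A test function built from the renewal measure then controls how their common value varies in time.

### 4.1 Energy Bounds

Consider any adapted system with values in a Euclidean space and updates
$$y_k=\frac1P\sum_{i\in\mathcal S_k}x_i(t_k-)+f_k .$$
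We call $f_k$ the input. Put $v_k=y_k-u(t_k)$. For a time interval $J$, with sums over $t_k\in J$, define
$$S(J)=P\sum_k\|v_k\|^2,\qquad Q(J)=P\sum_k\|f_k\|^2,\qquad V(J)=\sum_k\sum_{i\in\mathcal S_k}\|x_i(t_k-)-(y_k-f_k)\|^2 .$$
At $t_k$ the mean moves by $Pf_k/N$, and $D$ changes by
$$-V(\{t_k\})+2P\langle f_k,v_k\rangle-P(1-P/N)\|f_k\|^2 .$$
Hence for $J=(s,t]$,
$$D(t)+V(J)\le D(s)+2\sqrt{S(J)Q(J)} .\tag{4}$$

A queued worker waits at most $\tau$, so consecutive releases of a worker are between $1$ and $2\tau$ apart. In a unit time slot each worker is released at most once, and averaging is a contraction. For $t\in J=(s,s+\ell]$ this gives
$$\sum_i\|x_i(t)-u(s)\|^2\le2D(s)+2(\ell+1)Q(J),\qquad N\|u(t)-u(s)\|^2\le(\ell+1)Q(J).\tag{5}$$
Summing over slots, and looking back to each worker's last release, we obtain respectively
$$S(J)\le C_\ell\big(D(s)+Q(J)\big),\qquad D(t)\le C_\tau\,(S+Q)\big((t-2\tau,t]\big).\tag{6}$$
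The second bound holds once the system has run for time $2\tau$.

### 4.2 Typical Timing

A *cycle* $e$ is a pair $(r_e,r'_e)$ of consecutive release times of one worker. Let $r_i^+(t)$ be the first release of worker $i$ after $t$.

**Lemma 1.** *Let $\theta(r,r')$ be bounded, almost everywhere continuous, and zero for $r$ outside a bounded interval. For each $\beta>0$ there is $t_0$ such that*
$$\Big|\frac1N\sum_e\theta(r_e-s,r'_e-s)-\frac1\mu\int\mathbb E\,\theta(r,r+X)\,dr\Big|\le\beta$$
*with probability $1-o(1)$, uniformly over the state at time $s-t_0$. One may replace $r'_e$ by the arrival time. One may also count only computations drawn from fixed components $p_j^-\le p_j$, replacing $p$ by the corresponding pooled component.*

*Proof.* The limit measure has a bounded density. By approximation from above and below, we may take $\theta$ continuous with compact support.

From time $s-t_0$, couple each worker with a copy that has the same update times and never waits. Fewer than $P$ workers wait at any moment, so the total waiting time on the relevant bounded interval is $o(N)$. All but $o(N)$ workers therefore lag their copies by $o(1)$. Each worker contributes boundedly many terms, so passing to the copies changes the normalized sum by $o(1)$.

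The copies are independent renewal processes with initial delays at most $\tau$. By the key renewal theorem [2], for large $t_0$ a copy of type $j$ has expected contribution within $\beta/2$ of $\mu_j^{-1}\int\mathbb E\theta(r,r+X_j)\,dr$. Chebyshev's inequality finishes the proof. The two variants follow in the same way. ∎

**Bins.** Fix $B>0$ and a block $J=(s,s+B]$. Take $\alpha\in(0,1/30)$, to be chosen in terms of $B$ in Lemma 3. Choose step functions $0\le p_j^-\le p_j$ of mass at least $1-\alpha$. Regard each update time as drawn either from $p_j^-$ or from $p_j-p_j^-$.

Split $J$ into bins $I=(a_I,a_I+\eta]$ with $\eta<1$, and let $I^\circ$ be the initial $1-\alpha$ fraction of $I$. A computation started at $r$ is *regular in $I$* if

- it is drawn from $p_j^-$,
- it ends in $I^\circ$, and
- the closure of $I-r$ contains no breakpoint of any of the step functions.

For small $\eta$, a new computation is irregular with probability at most $3\alpha$, whatever its start time. Let $n_I$ count the regular arrivals in $I$, and let $N_I$ count the workers released in $I$.

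**Test functions.** Let $U=\sum_{n\ge0}p^{*n}$ be the renewal measure, including its atom at zero. For a bounded positive law with a density, Stone's theorem [15; 2, Chapter VI] states that $U(da)-da/\mu$ is a finite signed measure on $[0,\infty)$. Passing to the limit in its Laplace transform shows that its Fourier transform is the expression inside (1). In particular $\Gamma<\infty$.

A *bin function* $g$ is constant on each bin and zero outside $J$. Write $\|g\|_2$ for its $L^2(dt)$ norm, and set
$$\psi(t)=\int g(t+a)\,U(da),\qquad m(t)=\frac1\mu\int_t^\infty g,\qquad \chi=\psi-m .$$
These functions vanish after $s+B$. The renewal equation and Plancherel's theorem give
$$\psi(t)-\mathbb E\psi(t+X)=g(t),\qquad m(t)=\frac1\mu\,\mathbb E\int_t^{t+X}\psi,\qquad \|\chi\|_2\le\Gamma\|g\|_2 .\tag{7}$$
Let $w(t)=\mu^{-1}\mathbb E\int_t^{t+X}\psi^2-m(t)^2$. By (7), almost everywhere,
$$\mu w'(t)=\mathbb E\big(\psi(t+X)-\psi(t)\big)^2-2g(t)\chi(t).$$
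Integrating over $J$ yields
$$\mu w(s)+\int_J\mathbb E\big(\psi(t+X)-\psi(t)\big)^2dt=2\int g\chi\le2\Gamma\|g\|_2^2 .\tag{8}$$

The empirical counterparts of the increment and of $\chi$ are
$$\partial_e\psi=\psi(r'_e)-\psi(r_e),\qquad \chi_k=\psi(t_k)-\frac1N\sum_i\psi\big(r_i^+(t_k-)\big).$$
From now on, sums over $e$ and $k$ within a block are restricted to $r_e\in J$ and $t_k\in J$.

**Lemma 2.** *There is $t_0$ such that the following timing event $\mathcal G_s$ has probability $1-o(1)$ given $\mathcal F_{s-t_0}$, uniformly in that history.*

*(G1) For every bin, some group is released in $I\setminus I^\circ$, and*
$$(1-4\alpha)\Lambda\eta\le n_I\le N_I\le(1+\alpha)\Lambda\eta .$$

*(G2) For every bin function $g$,*
$$\sum_e(r'_e-r_e)\,g(r_e)^2\le2N\|g\|_2^2,\qquad -\sum_eg(r_e)\,\partial_e\psi\ge\tfrac12\Lambda\|g\|_2^2,$$
$$\sum_e(\partial_e\psi)^2+\sum_i\big(\psi(r_i^+(s))-m(s)\big)^2\le3\Gamma\Lambda\|g\|_2^2,\qquad P\sum_k\chi_k^2\le2\Gamma^2\Lambda\|g\|_2^2 .$$

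*Proof.* Under the limit measure of Lemma 1, each bin has $\Lambda\eta$ released workers, a positive fraction of them in $I\setminus I^\circ$. By periodicity of the bins, it has at least $(1-3\alpha)\Lambda\eta$ regular arrivals. A release in $I\setminus I^\circ$ empties the queue, so $n_I\le N_I$. This gives (G1).

The expressions in (G2) are quadratic forms on a space of fixed finite dimension. It suffices to approximate their coefficients. The functions $\psi$ are bounded and piecewise continuous, so Lemma 1 applies to the first three forms. By (7) and (8), their limiting values are $N\|g\|_2^2$, $\Lambda\|g\|_2^2$ and at most $2\Gamma\Lambda\|g\|_2^2$.

For the last form, Lemma 1 and (7) show that $N^{-1}\sum_i\psi(r_i^+(t))$ approximates $m(t)$ on any fixed grid. Between grid points it changes by at most $2\|\psi\|_\infty/N$ per released worker. The approximation is therefore uniform on $J$ when the grid is fine. The limiting value is at most $\Lambda\|\chi\|_2^2\le\Gamma^2\Lambda\|g\|_2^2$. ∎

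Summing over coordinates extends (G2) to vector-valued $g$.

### 4.3 The Block Inequality

Let $c_I$ be the mean value of the regular arrivals in $I$, or $u(a_I)$ if there are none. From now on $g$ is the bin function with values $g_I=c_I-u(a_I)$. Put
$$R=P\sum_k\|v_k-g(t_k)\|^2 .$$
In this subsection $S$, $Q$ and $V$ refer to $J$.

**Lemma 3 (Local agreement).** *If $\alpha$ is small enough in terms of $B$, then*
$$\mathbb E[1_{\mathcal G_s}R\mid\mathcal F_s]\le C\,\mathbb E[D(s)+V+Q\mid\mathcal F_s].$$

*Proof.* Let $\Sigma_I$ be the sum of $\|x_i-c_I\|^2$ over the regular arrivals in $I$. Since $\eta<1$, all computations ending in $I$ are already running at $a_I$.

Condition on $\mathcal F_{a_I}$, on the set of regular arrivals in $I$, and on the other arrival times in $I$. The regular arrival times are then independent and uniform on $I^\circ$. Given also their sorted list, the regular workers occupy its positions in uniformly random order. Whether (G1) holds for $I$ does not depend on this order.

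A group containing $h\ge1$ of these positions has expected within-group sum of squares at least $(h-1)\Sigma_I/(n_I-1)$. Under (G1), the positions lie in at most $N_I/P\le2n_I/3$ groups, all released in $I$. Therefore
$$\mathbb E[1_{\mathcal G_s}\Sigma_I\mid\mathcal F_s]\le3\,\mathbb E[V(I)\mid\mathcal F_s].\tag{9}$$

For $t_k\in I$, write
$$v_k-g_I=(y_k-f_k-c_I)+f_k-\big(u(t_k)-u(a_I)\big).$$
The last bracket has squared norm at most $Q(I)/N$. Under (G1), at most $6\alpha n_I$ irregular workers are released in $I$. By Jensen's inequality, the contribution of $I$ to $R$ is at most
$$C\Big(\Sigma_I+Q(I)+\sum_{\text{irregular}}\|x_i-u(s)\|^2+\alpha n_I\|g_I\|^2+\alpha n_I\|u(a_I)-u(s)\|^2\Big).$$

Sum over bins. By (5), the last two terms total at most $\alpha C_B(D(s)+Q)$. In the irregular sum, computations begun by time $s$ contribute at most $D(s)$. For each later computation, $\|x_i-u(s)\|^2$ is known at its start, and it is irregular with conditional probability at most $3\alpha$. By (5), these computations contribute at most $\alpha C_B\,\mathbb E[D(s)+Q\mid\mathcal F_s]$ in expectation. Choose $\alpha\le1/C_B$ and apply (9). ∎

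**Lemma 4 (Global agreement).** *On $\mathcal G_s$,*
$$S+\Lambda\|g\|_2^2\le C\big(\Gamma(R+D(s))+\Gamma^2Q\big).$$

*Proof.* For any function $\psi$, set
$$A(t)=\sum_i\big\langle x_i(t)-u(t),\ \psi(r_i^+(t))\big\rangle .$$
Just before $t_k$, the members of $\mathcal S_k$ contribute $P\langle v_k-f_k+Pf_k/N,\psi(t_k)\rangle$. Afterwards each contributes $\langle v_k,\psi(r'_e)\rangle$, where $e$ is its new cycle. Every other centered value decreases by $Pf_k/N$. Adding the jumps gives
$$A(s+B)-A(s)=\sum_e\langle v_e,\partial_e\psi\rangle+P\sum_k\langle f_k,\chi_k\rangle ,\tag{10}$$
where $v_e=v_k$ when $r_e=t_k$.

Take $\psi$ associated with $g$, so that $A(s+B)=0$. The centered values sum to zero, so we may subtract $m(s)$ from $\psi$ in $A(s)$. Write $v_e=g(r_e)+(v_e-g(r_e))$ and apply (G2) and Cauchy–Schwarz:
$$\tfrac12\Lambda\|g\|_2^2\le\big(\sqrt R+\sqrt{D(s)}\big)\sqrt{3\Gamma\Lambda}\,\|g\|_2+\Gamma\sqrt{2Q\Lambda}\,\|g\|_2 .$$
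This bounds $\Lambda\|g\|_2^2$. Finally, $S\le2R+4\Lambda\|g\|_2^2$ by (G1). ∎

### 4.4 Proof of Theorem 1

Here $f_k=0$. Thus $u$ is constant, $D$ is non-increasing and $V(J)\le D(s)$. By Lemma 2 and Markov's inequality, $\Pr(\mathcal G_s\mid\mathcal F_s)\ge0.9$ with probability $1-o(1)$. Work on such a history.

**Upper bound.** Assign arbitrary values at time $s$. A cycle lasts at most $2\tau$. On $\mathcal G_s$, (G2) and Lemma 4 give
$$B\,D(s+B)\le\int_JD\le2\tau D(s)+4\tau R+4N\|g\|_2^2\le C(\tau+\mu\Gamma)\big(R+D(s)\big).$$
Take $B$ to be a large absolute multiple of $\tau+\mu\Gamma$. Lemma 3 then gives $\mathbb E[1_{\mathcal G_s}D(s+B)\mid\mathcal F_s]\le D(s)/4$. The complement of $\mathcal G_s$ contributes at most $D(s)/10$. Hence $H(z_s)\le B$.

For large $N$, it follows that $\mathbb ED(t_0+B)\le\frac34D(0)$ from every state. By the Markov property,
$$\mathbb ED(t)\le C_*e^{-t/C_*}D(0).\tag{11}$$

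**Lower bound.** Assume $\mu\Gamma\ge200\tau$. Let $Y\in[0,\tau]$ have density $\Pr(X>a)/\mu$. Its characteristic function satisfies
$$\kappa(\omega):=\mathbb Ee^{-\mathrm i\omega Y}=\frac{1-\varphi(\omega)}{\mathrm i\omega\mu},\qquad\text{so}\qquad \Gamma=\sup_{\omega>0}\frac{|1-\kappa(\omega)|}{|1-\varphi(\omega)|}.\tag{12}$$
Choose $\omega$ where this ratio is at least $\Gamma/2$. Since $|1-\kappa|\le\min(2,\omega\tau)$,
$$|1-\varphi(\omega)|\le\frac4\Gamma,\qquad |\kappa(\omega)|\le\frac{2\tau}{\mu\Gamma}\le0.01 .$$

Identify $\mathbb C$ with $\mathbb R^2$ and take $\psi(t)=e^{-\mathrm i\omega(t-s)}$. At time $s$, give each worker the value of $\psi$ at its last release. Then $D(s)\le N$. Under the limit measure of Lemma 1, the mean value has modulus $|\kappa(\omega)|$, and
$$\frac{A(s)}N\ge1-\frac{\mathbb E[X(1-\cos\omega X)]}\mu-|\kappa(\omega)|\ge0.97 .$$

Set $B=c_1\mu\Gamma$, so that $\Lambda B/\Gamma=c_1N$. By Lemma 1, after enlarging $t_0$, we may add the following conditions to $\mathcal G_s$:
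$$A(s)\ge0.95N,\qquad \sum_e|\partial_e\psi|^2\le9c_1N,\qquad \Big|\sum_{r_e\in I}\partial_e\psi\Big|\le\frac{5\Lambda\eta}\Gamma\quad\text{for every bin } I.$$
On this event, (10) and Lemma 4 give
$$|A(s+B)-A(s)|\le3\sqrt{c_1NR}+5\sqrt{c_1N\Lambda\|g\|_2^2/\Gamma}\le C\sqrt{c_1N\big(R+D(s)\big)} .$$
For a small absolute $c_1$, Lemma 3 yields $\mathbb E[1_{\mathcal G_s}A(s+B)\mid\mathcal F_s]\ge0.8N$. Since $A^2\le ND$,
$$\mathbb E[D(s+B)\mid\mathcal F_s]\ge0.64N>D(s)/2 .$$
So the real or the imaginary part of the values fails to halve, and $H(z_s)\ge c_1\mu\Gamma$.

Finally, suppose $\Pr(X_j>\tau/2)>1/2$. By Lemma 1, with probability $1-o(1)$ some worker of type $j$ was released in $(s-\frac14,s]$. Give it value one and all others zero. With probability above $1/2$, it does not arrive within time $\tau/4$, and $D$ stays unchanged. Hence $H(z_s)\ge\tau/4$, which proves the last assertion. ∎

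### 4.5 Proof of Theorem 2

We use blocks $J_s=(s,s+B]$ for all integers $s\ge-B$. The integer $B$ is chosen below, $1/\eta$ is an integer, $t_0\ge2\tau$ is an integer, and $t_1=t_0+B$. Property (G1), together with the bound of $N$ released workers per slot, gives $\Lambda T/2\le\mathbb EK\le2\Lambda T$.

Set the learning rate to zero after $T$. In this proof, $S$, $Q$ and $V$ without an argument are totals over all time. They have finite expectations by smoothness and (11). Define
$$G_u=P\sum_{0<t_k\le T}\|\nabla F(u(t_k-))\|^2,\qquad G_x=\sum_{0<t_k\le T}\ \sum_{i\in\mathcal S_k}\|\nabla F(x_i(t_k-))\|^2 .$$

**Descent.** Condition on the entire timing. At a release, smoothness bounds the expected change of $F(u)$ by
$$-\frac\gamma{2N}\sum_{i\in\mathcal S_k}\Big(\|\nabla F(u)\|^2+\|\nabla F(x_i)\|^2-L^2\|x_i-u\|^2\Big)+\frac{L\gamma^2P}{2N^2}\Big(\sum_{i\in\mathcal S_k}\|\nabla F(x_i)\|^2+\sigma^2\Big).$$
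Summed over releases, the terms $\|x_i-u\|^2$ total at most $V+2S+2Q$, which is at most $3(S+Q)$ by (4). With $\gamma L\le1/2$, telescoping gives
$$\mathbb EG_u+\tfrac12\mathbb EG_x\le\frac{2N\Delta}\gamma+\frac{\gamma L\sigma^2}N\,\mathbb EK+3L^2\,\mathbb E(S+Q).\tag{13}$$

**Splitting the input.** By linearity, $x-x^0$ is the sum of two adapted systems that start from zero. The *drift* system has inputs $-\frac\gamma P\sum_{i\in\mathcal S_k}\nabla F(x_i)$. The *noise* system has inputs $-\frac\gamma P\sum_{i\in\mathcal S_k}\xi_i$. We mark them by subscripts $\mathrm d$ and $\mathrm n$.

We have $Q_{\mathrm d}\le\gamma^2G_x$ and $\mathbb EQ_{\mathrm n}\le2\gamma^2\sigma^2\Lambda T/P$. Given the timing and the past, one slot adds at most $q=\gamma^2\sigma^2N/P$ to $Q_{\mathrm n}$ in expectation.

For either system, (4) and (6) give
$$V\le2\sqrt{SQ},\qquad \sum_{l\in\mathbb Z}D(l)\le C_\tau(S+Q),\qquad S(J_s)\le C_*\big(D(s-t_0)+Q(J_s')\big),\tag{14}$$
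where $J_s'=(s-t_0,s+B]$. By Lemma 2, the atypical blocks therefore satisfy
$$\sum_s\mathbb E\big[1_{\mathcal G_s^c}S(J_s)\big]\le o(1)\,\mathbb E(S+Q)+C_*b,\qquad b:=\sum_s\mathbb E\big[1_{\mathcal G_s^c}Q(J_s')\big].\tag{15}$$
At most $C_*T$ terms of $b$ are nonzero.

**The drift system.** Sum Lemmas 3 and 4 over $s$. Each release after time zero lies in $B$ blocks, so (14) and (15) give
$$\mathbb ES_{\mathrm d}\le\Big(\frac{C\Gamma C_\tau}B+o(1)\Big)\mathbb E(S_{\mathrm d}+Q_{\mathrm d})+C\Gamma\,\mathbb E\sqrt{S_{\mathrm d}Q_{\mathrm d}}+C\Gamma^2\,\mathbb EQ_{\mathrm d}+C_*b_{\mathrm d}.$$
Choose $B\ge4C\Gamma C_\tau$ and absorb the terms in $S_{\mathrm d}$:
$$\mathbb ES_{\mathrm d}\le C\Gamma^2\gamma^2\,\mathbb EG_x+C_*b_{\mathrm d}.\tag{16}$$

It remains to show that large gradients cannot concentrate on atypical blocks. For the full system, put $Z(l)=N\|\nabla F(u(l))\|^2+L^2D(l)$. Smoothness and contraction give, on the slot $(l,l+1]$,
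$$Q_{\mathrm d}\big((l,l+1]\big)\le2\gamma^2Z(l),\qquad Z(l+1)\le18Z(l)+8L^2Q_{\mathrm n}\big((l,l+1]\big).$$
Iterate from $s-t_0$, conditionally on the timing, and apply Lemma 2:
$$b_{\mathrm d}\le o(1)\,\gamma^2\Big(\sum_{-t_1\le l\le T}\mathbb EZ(l)+TL^2q\Big).$$
For $l\le2\tau$, the same recursion and $\|\nabla F(x^0)\|^2\le2L\Delta$ give $\mathbb EZ(l)\le C_*(NL\Delta+L^2q)$. For $2\tau<l\le T$, every worker has a release in $(l-2\tau,l]$. By smoothness, (5) and (6), these $Z(l)$ sum to at most $C_*(G_u+L^2(S+Q))$. Thus
$$b_{\mathrm d}\le o(1)\,\gamma^2\big(\mathbb EG_u+L^2\mathbb E(S+Q)+NL\Delta+TL^2q\big).\tag{17}$$

**The noise system.** Here $b_{\mathrm n}\le o(1)Tq$. On $\mathcal G_s$, (G1) gives
$$S_{\mathrm n}(J_s)\le2R+3\sum_{I\subset J_s}n_I\|g_I\|^2 .$$
Summing Lemma 3 as before, now without Lemma 4, gives
$$\mathbb ES_{\mathrm n}\le C\,\mathbb EQ_{\mathrm n}+C\sum_I\mathbb E\,n_I\|g_I\|^2+o(1)Tq .$$

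Condition on the timing, including which arrivals are regular. Then $\sqrt{n_I}\,g_I$ is a fixed linear functional, of norm at most one, of the centered values at time $a_I$. The contributions of distinct noises to it are orthogonal in mean square.

Consider the noises of one slot $l$. They belong to distinct workers, and averaging is a contraction, so they contribute at most $\gamma^2\sigma^2$. Their contribution is also at most the disagreement that they leave at time $a_I$. By (11), that disagreement has expectation at most $C_*q\,e^{-(a_I-l)/C_*}$.

Summing the smaller of these two bounds over bins gives at most $C_*\gamma^2\sigma^2\log(N/P)=o(q)$ per slot. Hence
$$\mathbb ES_{\mathrm n}\le C\gamma^2\sigma^2\Lambda T/P .\tag{18}$$

**Conclusion.** Combining (16)–(18) and using $\gamma L\le1$, for large $N$,
$$L^2\,\mathbb E(S+Q)\le C(\gamma L\Gamma)^2\,\mathbb EG_x+C\gamma^2L^2\sigma^2\frac{\Lambda T}P+o(1)\Big(\mathbb EG_u+\frac{N\Delta}\gamma\Big).$$
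Every $o(1)$ here depends only on the timing model. Substitute into (13), absorb the gradient terms using $\gamma L\Gamma\le c$, and divide by $\mathbb EK$. ∎

## 5 CASE STUDIES

We evaluate $\Gamma$ when $X_j$ is uniform on $[\tau_j,(1+\delta)\tau_j]$, with $\tau_j\ge1$ and relative jitter $0<\delta\le1/2$. Write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer. Since $1-\cos2\pi y\asymp\|y\|_{\mathbb Z}^2$, averaging over an interval gives
$$\mathbb E(1-\cos2\pi\theta X_j)\asymp\|\theta\tau_j\|_{\mathbb Z}^2+\min(1,\theta\tau_j\delta)^2 .\tag{19}$$

### 5.1 Impact of Hardware Diversity

Recall that $(a_2,\dots,a_M)$ is *badly approximable* if, for some $b>0$, we have $\max_j\|na_j\|_{\mathbb Z}\ge b\,n^{-1/(M-1)}$ for all integers $n\ge1$. This holds when $1,a_2,\dots,a_M$ form a basis of a real number field [5], for example when $a_j=2^{(j-1)/M}$.

**Corollary 1.** *Let $\pi_j=1/M$ and $\tau_j\in[1,2]$. In the setting of Theorem 1, $H\asymp\Gamma$ and*
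$$\frac1\Gamma\asymp\inf_{\theta\ge1/(2\pi)}\Big[\frac1M\sum_j\|\theta\tau_j\|_{\mathbb Z}^2+\min(1,\theta\delta)^2\Big].\tag{20}$$
*In particular, the bounds in Table 1 hold.*

**Table 1: Consensus time for speeds within a factor two.**

| Cluster | Consensus time $H$ |
|---|---|
| Identical workers | $\Theta(\delta^{-2})$ |
| Any $M$ types | between $c\,\delta^{-2/M}$ and $C\delta^{-2}$ |
| Badly approximable ratios $\tau_j/\tau_1$ | $\Theta_{M,b}(\delta^{-2/M})$ |
| $M\ge C\log(1/\delta)$, with $\tau_j$ independent and uniform on $[1,2]$ | $\Theta(1)$, with probability at least $1-\delta$ over the speeds |

*Proof.* Here $X\in[1,3]$, so Theorem 1, with $\tau=(1+\delta)\max_j\tau_j$, gives $H\asymp\Gamma$. Let $\lambda=\inf_{\omega\ge1}\operatorname{Re}(1-\varphi(\omega))\le1$. We show that $\Gamma\asymp1/\lambda$.

For $\omega\ge1$, the expression in (1) is at most $1/\lambda+1$. For $\omega\le1$, we have $|1-\kappa|\le3\omega$ and $|1-\varphi|\ge\mathbb E\sin\omega X\ge c\omega$. So $\Gamma\le C/\lambda$ by (12).

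Conversely, suppose $\operatorname{Re}(1-\varphi(\omega_0))=a\le1/300$ with $\omega_0\ge1$. For $|\omega-\omega_0|\le2\sqrt{2a}$, the triangle inequality in $L^2$ gives $\operatorname{Re}(1-\varphi(\omega))\le49a$. On this interval, $h(\omega)=\mathbb E\sin\omega X$ has derivative at least $1-147a\ge1/2$. Also $|h(\omega_0)|\le\sqrt{2a}$, so $h$ has a zero in the interval. At that zero, $|1-\varphi|\le49a$ and $\omega\ge1/2$. Hence $\Gamma\ge1/(49a)-2$. Together with $\Gamma\ge1$, this gives $\Gamma\ge c/\lambda$.

The pooled weights are within a factor two of $1/M$, so (19) yields (20).

The second term in (20) is always at least $c\delta^2$. For $M=1$, the choice $\theta=1/\tau_1$ matches this.

For $M\ge2$, Dirichlet's theorem [5] gives an integer $1\le n\le\delta^{-(M-1)/M}$ with $\|n\tau_j/\tau_1\|_{\mathbb Z}\le\delta^{1/M}$ for all $j$. Taking $\theta=n/\tau_1$ bounds (20) by $2\delta^{2/M}$.

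For badly approximable ratios, let $\zeta=\max_j\|\theta\tau_j\|_{\mathbb Z}$. If $\zeta<1/(2\pi)$, the integer $n$ nearest to $\theta\tau_1$ is positive, and $\|n\tau_j/\tau_1\|_{\mathbb Z}\le3\zeta$. In every case, therefore, $\zeta\ge c_{M,b}\,\theta^{-1/(M-1)}$. Balancing the two terms in (20) gives the lower bound $c_{M,b}\,\delta^{2/M}$.

For random speeds, the first term in (20) has expectation at least $c$ at each $\theta$, and it is $2$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a net of $O(1/\delta)$ points in $[1/(2\pi),1/\delta]$. For larger $\theta$, the second term equals one. ∎

### 5.2 Impact of Stragglers

**Corollary 2.** *For any $\tau_j\ge1$ and any proportions, let $\bar\mu=\sum_j\pi_j\mu_j$ be the arithmetic mean of the update times. Then*
$$\bar\mu/2\le\mu\Gamma\le C\delta^{-2}\bar\mu .$$

*Proof.* We have $\mathbb EY=\sum_j\pi_j\mathbb EX_j^2/(2\mu_j)\in[\bar\mu/2,\bar\mu]$. Letting $\omega\to0$ in (12) gives $\Gamma\ge\mathbb EY/\mu$.

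If $|1-\kappa(\omega)|\le1/2$, then $|1-\varphi|\ge\omega\mu/2$. Since $|1-\kappa|\le\omega\,\mathbb EY$, the ratio in (12) is at most $2\bar\mu/\mu$.

Otherwise,
$$\tfrac12<|1-\kappa|\le\sum_j\pi_j\min(2,2\omega\tau_j).$$
So the types with $\omega\tau_j\ge1/8$ have total proportion at least $1/8$. By Markov's inequality, those that also have $\mu_j\le16\bar\mu$ have proportion at least $1/16$. By (19), $\operatorname{Re}(1-\varphi)\ge c\delta^2\mu/\bar\mu$. The ratio is then at most $C\delta^{-2}\bar\mu/\mu$. ∎

For fixed jitter, the $1/\varepsilon$ term of (3) thus scales with the arithmetic mean of the update times, and both stochastic terms scale with their harmonic mean. Making a fraction $1/r\le1/2$ of an otherwise identical cluster $r$ times slower changes (3) only by a factor independent of $r$. It slows every All-Reduce iteration by a factor of order $r$. The warm-up and the threshold $N_0$ may depend on $r$.

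## 6 CONCLUSIONS

We derived the consensus time of constant partial reduce from the workers' update-time laws, for large clusters with $P=o(N)$. The governing quantity measures how nearly the pooled update times share a period. Unequal speeds can remove such a period, so heterogeneity can shorten consensus from $\Theta(\delta^{-2})$ rounds to a constant. The same quantity gives a learning-rate range in which the network error is $O(\gamma^2L^2\sigma^2/P)$ for every speed profile in our model. Explicit cluster-size thresholds, unbounded update times and dynamic weights remain open.
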